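\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PASP}{\#\textsc{PAs}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\cN}{\mathsf{N}}
\newcommand{\cD}{\mathsf{D}}
\newcommand{\cC}{\mathsf{C}}
\DeclareMathOperator{\at}{at}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\step}{step}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}}

\title{Sharp Exponents for Counting Projected Answer Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected answer set counting (\PASP) asks how many different restrictions to a given set of atoms the answer sets of a program have. For primal treewidth~$k$, Fichte and Hecher solved it in time $2^{E(k)}$ times a polynomial, where $E(k)$ is $O(3^k)$ for tight programs, $O(3^k k!)$ for normal and head-cycle-free programs, and $2^{2^{k+3}}$ for disjunctive programs. The known lower bounds assume the exponential time hypothesis and match only after $k$ is scaled by an unspecified constant.

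We lower the three exponents to $O(3^k/\sqrt{k})$, $O(k!/(\sqrt{k}\,(\ln 2)^k))$ and $O(k\,2^{2^k-k/2})$. Unless $\FPT=\Wone$, the first is optimal up to a constant factor, the second is optimal up to a factor $O(k^2)$, and the third cannot be replaced by $o(2^{2^{k-1}-k/2})$. When a branch decomposition of width~$k$ is given, the last two exponents drop by a factor~$k$. All three are then optimal up to a constant factor, under the stronger assumption that parameterized \textsc{Clique} is hard for all sufficiently large input sizes.
\end{abstract}

\section{Introduction}

In answer set programming (ASP), a problem is described by rules over atoms, and its solutions are the answer sets of the resulting program~\cite{BET}. An encoding usually contains auxiliary atoms that are not part of the solution. To count solutions one therefore fixes a set of projection atoms and identifies answer sets that agree on it. This is the problem \PASP.

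Fichte and Hecher~\cite{FH} studied \PASP{} in terms of the treewidth~$k$ of the primal graph. Their algorithms are double exponential in~$k$ for tight, normal and head-cycle-free (HCF) programs, and triple exponential for disjunctive programs. They showed that the heights of these towers are optimal under the exponential time hypothesis (ETH), and Hecher~\cite{H23} later excluded time $2^{2^{o(k\log k)}}$ for normal programs. These bounds leave the exponent largely open. For normal programs, they do not distinguish $2^{3^k k!}$ from $2^{(k!)^{1/100}}$. Moreover, the subexponential satisfiability algorithms announced in 2026 contradict ETH (see~\cite{SH,Kundu}), so the lower bounds need another foundation.

We show that the exponent is governed by the functions
\[
 f_\cT(k)=\frac{3^k}{\sqrt{k}},\qquad
 f_\cN(k)=\frac{k!}{k^{3/2}(\ln 2)^k},\qquad
 f_\cD(k)=2^{2^k-k/2}
\]
for tight, normal or HCF, and disjunctive programs, respectively. Let $f$ be the function of the class in question, and omit factors polynomial in the input size.
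\begin{enumerate}
\item \PASP{} can be solved in time $2^{O(\min\{f(k+1),\,kf(k)\})}$ for treewidth~$k$, and in time $2^{O(f(k))}$ if a branch decomposition of width~$k$ is given (Theorem~\ref{thm:upper}).
\item Satisfiability of a CNF formula with $\Theta(f(k))$ variables and any number of clauses reduces to \PASP{} on a program of the class whose treewidth and branchwidth are at most~$k$ (Theorem~\ref{thm:reduction}). Not even an additive constant is lost in the width.
\item Hence, for either width, time $2^{o(f(k-1))}$ is impossible unless $\FPT=\Wone$. Time $2^{o(f(k))}$ is impossible under the almost-everywhere version of $\FPT\neq\Wone$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Table~\ref{tbl} compares these bounds with the earlier ones. Upper and lower bounds come from one object, a partially ordered set of \emph{certificates} that describe how two parts of a program justify their common atoms. The algorithm stores down-sets of this poset, and the reduction names variables by the members of an antichain. We prove that the logarithm of the number of down-sets and the size of a largest antichain both have order~$f(k)$.

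\runin{Related Work.}
The algorithm of~\cite{FH} extends projected model counting~\cite{FHMW} and applies inclusion-exclusion to sets of table rows. We use a subset construction instead, as Capelli and Mengel~\cite{CM} do for Boolean formulas. Pruning a subset construction by a dominance order is familiar from automata theory~\cite{DDHR}. Our certificates condense the orderings and proven atoms of~\cite{LZ,FH} and the counter-witnesses of Jakl, Pichler and Woltran~\cite{JPW}. The ETH lower bounds of~\cite{LM,FHP} address the parts of a formula by short indices, and Hecher~\cite{H23} encodes assignments by orderings of atoms. Our reduction builds on both ideas. Deriving exponential lower bounds from parameterized hypotheses goes back to~\cite{ADF}, and it has been taken up again as a replacement for ETH~\cite{Molter,Kundu}.

\section{Preliminaries}

\runin{Basics and Combinatorics.}
A \emph{down-set} of a finite poset is a subset that contains everything below each of its members. The \emph{width} of the poset is the size of a largest antichain. By Dilworth's theorem, the poset can be partitioned into that many chains. By Sperner's theorem, the subsets of an $m$-element set form a poset of width $\Theta(2^m/\sqrt{m+1})$. The \emph{ordered Bell number}~$F_n$ counts the ordered partitions of an $n$-element set and satisfies $F_n=\Theta(n!/(\ln 2)^n)$~\cite[Section~5.2]{Wilf}.

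Let $\mathcal M_m$ be the set $\{0,1\}^m$, where $u\geq v$ if every prefix of~$u$ has at least as many ones as the equally long prefix of~$v$. Equivalently, $v$ arises from~$u$ by steps that replace a factor $10$ by $01$ or a final~$1$ by~$0$. Stanley~\cite{Stanley} proved that the width of $\mathcal M_m$ is the largest number of subsets of $\{1,\dots,m\}$ with a common sum. S\'ark\"ozy and Szemer\'edi~\cite{SS} bounded that number, which gives the following.

\begin{proposition}[\cite{Stanley,SS}]\label{prop:stanley}
The width of $\mathcal M_m$ is $O(2^m/(m+1)^{3/2})$.
\end{proposition}

\runin{Computational Complexity.}
We write $\|\cdot\|$ for encoding size and $\gamma(n)$ for the cost of multiplying $n$-bit integers. \textsc{Clique} asks whether an $n$-vertex graph has a clique of size~$s$. The assumption $\FPT\neq\Wone$ says that it has no algorithm with runtime $g(s)n^{O(1)}$ for computable~$g$. In consequences of this assumption, $o(\cdot)$ is meant effectively, as in~\cite{FG}.

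We say that \textsc{Clique} is \emph{hard almost everywhere} if, for every algorithm and every~$d$, there is an~$s$ such that the worst-case runtime for clique size~$s$ exceeds~$n^d$ for all sufficiently large~$n$. With ``infinitely many~$n$'' instead, this is $\FPT\neq\Wone$, up to the computability of~$g$. The \emph{satisfiability hypothesis} (SH)~\cite{StearnsHunt,SH} says that 3-SAT with $n$ variables cannot be solved in time $O(2^{n^{1-\varepsilon}})$ for any $\varepsilon>0$.

\runin{Answer Set Programming.}
A \emph{rule}~$r$ consists of pairwise disjoint sets of atoms: a head~$H_r$, a positive body~$B_r^+$ and a negative body~$B_r^-$. It is written $\bigvee H_r\leftarrow B_r^+,\neg B_r^-$. It is a \emph{constraint} if the head is empty, and a \emph{fact} if it has one head atom and no body. A \emph{program}~$\Pi$ is a finite set of rules, and $\at(\Pi)$ is its set of atoms. The body of~$r$ \emph{holds} in a set~$M$ of atoms if $B_r^+\subseteq M$ and $B_r^-\cap M=\emptyset$. We write $M\models\Pi$, and call $M$ a \emph{model}, if $M$ meets the head of every rule whose body holds in~$M$. An \emph{answer set} is a set~$M$ that is a minimal model of $\{\bigvee H_r\leftarrow B_r^+\mid r\in\Pi,\ B_r^-\cap M=\emptyset\}$.

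The positive dependency digraph has an arc from each atom of~$B_r^+$ to each atom of~$H_r$, for every rule~$r$. A program is \emph{normal} if all heads have at most one atom, \emph{tight} if this digraph is acyclic, and \emph{HCF} if no two atoms of one head lie in the same strongly connected component. We use two classical results.
\begin{itemize}
\item An HCF program keeps its answer sets if each rule~$r$ with $|H_r|\geq2$ is replaced by the rules $a\leftarrow B_r^+,\neg(B_r^-\cup (H_r\setminus\{a\}))$ for $a\in H_r$~\cite{BD}. This is called \emph{shifting}.
\item A model~$M$ of a tight normal program is an answer set if and only if each atom of~$M$ is the head of a rule whose body holds in~$M$~\cite{Fages}.
\end{itemize}
Shifting preserves tightness and the primal graph defined below. So it suffices to treat the classes $\cT$ of tight normal programs, $\cN$ of normal programs and $\cD$ of all programs. Throughout, $\cC$ is one of these classes and $f=f_\cC$.

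\runin{Counting Projected Answer Sets.}
An instance of \PASP{} is a pair $(\Pi,P)$ with $P\subseteq\at(\Pi)$. Its \emph{projected answer sets} are the sets $M\cap P$ for answer sets~$M$ of~$\Pi$, and the task is to count them.

\runin{Tree and Branch Decompositions.}
The \emph{primal graph}~$G_\Pi$ has vertex set $\at(\Pi)$ and joins atoms that share a rule. A \emph{tree decomposition} (TD) of a graph is a rooted tree with a \emph{bag}~$\chi(t)$ of vertices at each node~$t$, such that every edge lies in a bag and the bags containing any one vertex form a nonempty subtree. Its width is the largest bag size minus one. Let $X_t$ be the intersection of $\chi(t)$ with the bag of the parent of~$t$, and let $X_t=\emptyset$ at the root.

A \emph{branch decomposition} is a tree whose inner nodes have degree three and whose leaves correspond to the edges of the graph. A tree edge splits these edges into two parts, and its \emph{middle set} consists of the vertices that touch both parts. The width is the largest size of a middle set. Treewidth and branchwidth are the minimum widths, and we always take width bounds to be at least~$1$.

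A \emph{$(\beta,\delta)$-decomposition} is a TD in which every node~$t$ has at most $\delta$ children, $|X_t|\leq\beta$ and $|\chi(t)|\leq2\beta$.

\begin{lemma}\label{lem:dec}
A TD of width~$k$ yields a $(k+1,2)$-decomposition and a $(k,k+1)$-decomposition. A branch decomposition of width~$k$ yields a $(k,2)$-decomposition. The conversions take linear time up to a factor~$k^{O(1)}$.
\end{lemma}
\begin{proof}
Contract edges of the TD until no bag is contained in an adjacent one. Then $|X_t|\leq k$ everywhere. For the first claim, connect each node~$t$ to its children by a binary tree with bags~$\chi(t)$. For the second, choose for each child a vertex $a\in\chi(t)$ missing from its bag. Connect $t$ to the children with the same~$a$ by one binary tree with bags $\chi(t)\setminus\{a\}$.

Root a branch decomposition at a leaf. Give each leaf the two ends of its edge, and each inner node the union of its three middle sets. Put isolated vertices into singleton bags above the root. This is a TD~\cite{RS} in which each nonempty $X_t$ is a middle set. A vertex in the bag of an inner node lies in at least two of its middle sets, so bags have at most $\max\{2,3k/2\}$ vertices.
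\end{proof}

\section{Certificates at a Separator}

A \emph{theory over~$M$} is a set of rules with atoms in~$M$, nonempty heads and no negation. For $\cC=\cN$ we require heads of size one, and for $\cC=\cT$ we allow only facts. The set~$M$ is a model of every theory over~$M$. The theory \emph{forces}~$M$ if no proper subset of~$M$ is a model.

For a model~$M$ of $\Pi\in\cC$, let $\Pi[M]$ consist of the rules $\bigvee(H_r\cap M)\leftarrow B_r^+$ for those $r\in\Pi$ whose body holds in~$M$. For $\cC=\cT$ we also delete the bodies. This is a theory over~$M$. By the definition of answer sets, and by Fages' theorem for~$\cT$,
\begin{equation}\label{eq:as}
 M\text{ is an answer set of }\Pi\iff M\models\Pi\text{ and }\Pi[M]\text{ forces }M.
\end{equation}

A certificate divides the task of forcing a set~$I$ between two sides.

\begin{definition}
The poset $Q(I)$ of \emph{certificates} on a finite set~$I$ consists of the following pairs $c=(L_c,R_c)$ of theories over~$I$.
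\begin{description}
\item[Class $\cT$.] Choose $A_c\subseteq I$. Let $L_c$ consist of the facts for~$A_c$, and $R_c$ of the facts for $I\setminus A_c$. Put $c\succeq d$ if $A_c\supseteq A_d$.
\item[Class $\cN$.] Choose $A_c\subseteq I$ and a linear order~$<$ on~$I$. For $a\in A_c$ let $\pre_c(a)=\{b\in I\setminus A_c\mid b<a\}$, and let
\[
 L_c=\{a\leftarrow\pre_c(a)\mid a\in A_c\},\qquad
 R_c=\bigl\{b\leftarrow\{a\in A_c\mid a<b\}\bigm| b\in I\setminus A_c\bigr\}.
\]
Put $c\succeq d$ if $A_c\supseteq A_d$ and $\pre_c(a)\subseteq\pre_d(a)$ for all $a\in A_d$.
\item[Class $\cD$.] For $J\subsetneq I$ let $r_J$ be the rule $\bigvee(I\setminus J)\leftarrow J$. The only subset of~$I$ that violates it is~$J$. Choose a family $\mathcal A_c$ of proper subsets of~$I$. Let $L_c$ consist of the rules $r_J$ with $J\in\mathcal A_c$, and $R_c$ of the other rules~$r_J$. Put $c\succeq d$ if $\mathcal A_c\supseteq\mathcal A_d$.
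\end{description}
Let $Q^*(X)$ be the poset of pairs $(I,c)$ with $I\subseteq X$ and $c\in Q(I)$. Pairs with the same~$I$ are ordered as in $Q(I)$, and all other pairs are incomparable.
\end{definition}

For class~$\cN$, a certificate is determined by $A_c$ and~$\pre_c$. It records the maximal intervals of~$<$ that lie inside or outside~$A_c$, but not the order within an interval. Hence $|Q(I)|=2F_{|I|}$ for $I\neq\emptyset$.

\begin{example}\label{ex:cert}
For class~$\cN$ there are six certificates on $\{a,b\}$. The greatest has both facts in~$L_c$, and the least has both in~$R_c$. Between them lie the chain
$(\{a\leftarrow\},\{b\leftarrow a\})\succ(\{a\leftarrow b\},\{b\leftarrow\})$
and the chain obtained from it by exchanging $a$ and~$b$.
\end{example}

\begin{lemma}\label{lem:order}
For $c,d\in Q(I)$, the theory $L_c\cup R_d$ forces~$I$ if and only if $c\succeq d$.
\end{lemma}
\begin{proof}
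The theory $L_d\cup R_d$ forces~$I$. This is clear for $\cT$ and~$\cD$. For~$\cN$, a proper subset violates the rule of the first atom that it omits. If $c\succeq d$, then every model of~$L_c$ is a model of~$L_d$, so $L_c\cup R_d$ forces~$I$.

Suppose that $c\not\succeq d$. For~$\cD$, any set in $\mathcal A_d\setminus\mathcal A_c$ is a model of $L_c\cup R_d$. For $\cT$ and~$\cN$, an atom $a\in A_d\setminus A_c$ is the head of no rule, so $I\setminus\{a\}$ is a model. In the remaining case we have $\cC=\cN$, $A_d\subseteq A_c$, and $b\in\pre_c(a)\setminus\pre_d(a)$ for some $a\in A_d$. Then $b\notin A_d$, and $a$ precedes~$b$ in the order of~$d$. The only rule with head~$a$ has $b$ in its body, and the only rule with head~$b$ has $a$ in its body. So $I\setminus\{a,b\}$ is a model.
\end{proof}

The next lemma shows that a certificate is all that two sides have to agree on.

\begin{lemma}\label{lem:cut}
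Let $\Delta_1,\Delta_2$ be theories over $M_1,M_2$, and let $I=M_1\cap M_2$. Then $\Delta_1\cup\Delta_2$ forces $M_1\cup M_2$ if and only if there is $c\in Q(I)$ such that $\Delta_1\cup R_c$ forces~$M_1$ and $L_c\cup\Delta_2$ forces~$M_2$.
\end{lemma}
\begin{proof}
For~$\cT$, forcing a set means containing all its facts. For ``only if'', let $A_c$ consist of the atoms of~$I$ that are facts of~$\Delta_1$. For ``if'', note that $\Delta_1$ contains the facts for $(M_1\setminus I)\cup A_c$ and $\Delta_2$ contains those for $M_2\setminus A_c$. From now on let $\cC\in\{\cN,\cD\}$.

(``If''): Every subset of~$I$ satisfies $L_c$ or~$R_c$. For~$\cD$, it violates at most one rule~$r_J$. For~$\cN$, it cannot violate the rules of both $a\in A_c$ and $b\notin A_c$. It would omit both atoms, but the earlier one is in the body of the rule of the later one.

Let $J\subseteq M_1\cup M_2$ be a model of $\Delta_1\cup\Delta_2$. If $J\models R_c$, then $J\supseteq M_1\supseteq I$. Hence $J\models L_c$, and so $J\supseteq M_2$. The case $J\models L_c$ is symmetric.

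(``Only if'', class~$\cN$): The set $M_1\cup M_2$ is the least model of $\Delta_1\cup\Delta_2$. So it has a linear order in which each atom~$x$ is the head of a rule~$r_x$ whose body precedes~$x$. Define~$c$ by the restriction of this order to~$I$ and by $A_c=\{x\in I\mid r_x\in\Delta_1\}$. Every $x\in M_1$ is the head of a rule of $\Delta_1\cup R_c$ whose body precedes~$x$. Namely, take its rule in~$R_c$ if $x\in I\setminus A_c$, and $r_x$ otherwise. By induction along the order, $\Delta_1\cup R_c$ forces~$M_1$. For $x\in M_2$, take its rule in~$L_c$ if $x\in A_c$, and $r_x\in\Delta_2$ otherwise. Thus $L_c\cup\Delta_2$ forces~$M_2$.

(``Only if'', class~$\cD$): Let $\mathcal A_c$ consist of the subsets of~$I$ that are not of the form $J_1\cap I$ for a model $J_1\subseteq M_1$ of~$\Delta_1$. They are proper subsets, as $M_1\models\Delta_1$. A model $J_1\subseteq M_1$ of $\Delta_1\cup R_c$ has $J_1\cap I\notin\mathcal A_c$, so $R_c$ implies $J_1\supseteq I$. Then $J_1\cup M_2\models\Delta_1\cup\Delta_2$, and therefore $J_1=M_1$. A model $J_2\subseteq M_2$ of $L_c\cup\Delta_2$ has $J_2\cap I\notin\mathcal A_c$, so it agrees on~$I$ with a model $J_1\subseteq M_1$ of~$\Delta_1$. Then $J_1\cup J_2\models\Delta_1\cup\Delta_2$, and therefore $J_2=M_2$.
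\end{proof}

\runin{Antichains and Down-Sets.}
Let $n=|I|$. For $\cT$ and~$\cD$, the poset $Q(I)$ is a Boolean lattice of dimension $n$ and $2^n-1$, respectively. In particular, its width for~$\cD$ is $\Theta(f_\cD(n))$. Normal programs need more work.

\begin{lemma}\label{lem:width}
For class~$\cN$ and $|I|=n\geq1$, the width of $Q(I)$ is $\Theta(f_\cN(n))$.
\end{lemma}
\begin{proof}
We show that the width is $\Theta(F_n/n^{3/2})$. The \emph{word} of a certificate~$c$ is the string $u\in\{0,1\}^n$ with $u_i=1$ exactly if the $i$-th atom of the order lies in~$A_c$. Let $\lambda(u)$ be the product of the factorials of the lengths of the maximal runs of equal letters in~$u$. Exactly $n!/\lambda(u)$ certificates have word~$u$, and the permutations of~$I$ act transitively on them.

\emph{Upper bound.} Fix an antichain, and let $\rho(u)$ be the fraction of the certificates with word~$u$ that belong to it. A step $10\to01$ in the word is realized by exchanging two adjacent atoms in the order. Changing a final~$1$ to~$0$ is realized by removing the last atom from~$A_c$. Both operations strictly decrease the certificate. So every chain~$K$ of $\mathcal M_n$ is the set of words of a chain of certificates. As in Lubell's proof of Sperner's theorem~\cite{Lubell}, apply a uniformly random permutation of~$I$ to the latter chain. The image meets the antichain at most once, and so
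\begin{equation}\label{eq:lym}
 \sum_{u\in K}\rho(u)\leq1.
\end{equation}

Fix $\lfloor n/7\rfloor$ disjoint segments of seven consecutive positions. Call a segment \emph{free} in~$u$ if it reads ${*}01{*}01{*}$, where each star is any letter. Flipping the middle letter keeps the segment free. It also preserves~$\lambda$, since it only exchanges the lengths $1$ and~$2$ of two runs. Call two words equivalent if they differ by such flips. An equivalence class with $m$ free segments is a subposet of $\mathcal M_n$ isomorphic to~$\mathcal M_m$, and its $2^m$ words have equally many certificates. By Proposition~\ref{prop:stanley}, Dilworth's theorem and~\eqref{eq:lym}, the antichain contains a fraction $O((m+1)^{-3/2})$ of the certificates whose word is in this class.

It remains to show that $\mathbb E[(m+1)^{-3/2}]=O(n^{-3/2})$ for a uniformly random certificate. Condition on the part~$x$ of its word before a segment and the part~$z$ after it. Each of the $2^7$ contents~$y$ has probability proportional to $1/\lambda(xyz)$, and $\lambda(xyz)\geq\lambda(x)\lambda(z)$. Choose a free~$y$ whose outer letters differ from the adjacent letters of $x$ and~$z$, where these exist. For this~$y$ we have $\lambda(xyz)=\lambda(x)\lambda(y)\lambda(z)\leq8\lambda(x)\lambda(z)$. So the segment is free with conditional probability at least $2^{-10}$. Consequently, $m$ stochastically dominates a binomial variable with parameters $\lfloor n/7\rfloor$ and $2^{-10}$. By the Chernoff bound, $m=\Omega(n)$ except with probability $2^{-\Omega(n)}$, which proves the upper bound.

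\emph{Lower bound.} For a certificate~$c$ with word~$u$, let
\[
 \psi(c)=\sum_{i=1}^n(n+1-i)u_i=\sum_{j=1}^{|A_c|}(n+1-j)-\sum_{a\in A_c}|\pre_c(a)|.
\]
The two expressions agree because the $j$-th atom~$a$ of~$A_c$ has position $j+|\pre_c(a)|$. If $c\succ d$, then $|\pre_c(a)|\leq n-|A_c|$ gives
\[
 \psi(c)-\psi(d)\geq|A_c\setminus A_d|+\sum_{a\in A_d}\bigl(|\pre_d(a)|-|\pre_c(a)|\bigr)>0.
\]
So each level set of~$\psi$ is an antichain. We show that half of all certificates lie in $O(n^{3/2})$ level sets.

Generate an infinite word with a uniform first letter and independent run lengths $\ell_1,\ell_2,\dots$, where $\Pr[\ell_i=j]=(\ln2)^j/j!$ for $j\geq1$. These probabilities sum to one, and the mean~$\mu$ and the variance are finite. Let $\mathcal E$ be the event that a run ends at position~$n$. The probability that $\mathcal E$ occurs and the word starts with $u\in\{0,1\}^n$ is $(\ln2)^n/(2\lambda(u))$. Hence, given~$\mathcal E$, the first $n$ letters are distributed as the word of a uniform certificate. Moreover, $\Pr[\mathcal E]=F_n(\ln2)^n/n!\geq\eta$ for a constant $\eta>0$.

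Let $D_j$ be the number of ones minus the number of zeros among the first $j$ letters. Then $\psi=\frac12\sum_{j=1}^n(j+D_j)$. Since $D_j$ is monotone along each run,
\[
 \max_{j\leq n}|D_j|\leq\max_{q\leq n}\Bigl|\sum_{i\leq q}(-1)^i\ell_i\Bigr|
 \leq\mu+\max_{q\leq n}\Bigl|\sum_{i\leq q}(-1)^i(\ell_i-\mu)\Bigr|.
\]
By Kolmogorov's maximal inequality, there is a constant~$C$ such that the last maximum exceeds $C\sqrt n$ with probability at most~$\eta/2$. So at least $F_n$ certificates satisfy $|\psi-n(n+1)/4|\leq n(\mu+C\sqrt n)/2$, and some level set has size $\Omega(F_n/n^{3/2})$.
\end{proof}

Counting down-sets one chain at a time would lose a logarithmic factor in the exponent. Products of two chains avoid this. For Boolean lattices the resulting bound is classical~\cite{Hansel}.

\begin{lemma}\label{lem:down}
If $|X|\leq\beta$, then $Q^*(X)$ has $2^{O(f(\beta))}$ down-sets.
\end{lemma}
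\begin{proof}
Let $Q_1,Q_2$ be posets of widths $w_1,w_2$. Minimum chain partitions split $Q_1\times Q_2$ into $w_1w_2$ products of two chains. A product of chains with $p$ and $q$ elements has $\binom{p+q}{p}\leq2^{p+q}$ down-sets. Therefore
\begin{equation}\label{eq:grid}
 Q_1\times Q_2\text{ has at most }2^{w_1|Q_2|+w_2|Q_1|}\text{ down-sets.}
\end{equation}
Let $2^{d(n)}$ be the number of down-sets of $Q(I)$ for $|I|=n$. It suffices to show that $\sum_n\binom\beta n d(n)=O(f(\beta))$.

A Boolean lattice of dimension~$m$ is the product of two Boolean lattices of dimensions $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. By~\eqref{eq:grid}, it has $2^{O(2^m/\sqrt{m+1})}$ down-sets. For~$\cT$, the claim follows from the Cauchy--Schwarz inequality:
\[
 \sum_n\binom\beta n\frac{2^n}{\sqrt{n+1}}
 \leq\Bigl(3^\beta\sum_n\binom\beta n\frac{2^n}{n+1}\Bigr)^{1/2}
 \leq\Bigl(\frac{3^{2\beta+1}}{2(\beta+1)}\Bigr)^{1/2}.
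\]
For~$\cD$, the term with $n=\beta$ is $O(f_\cD(\beta))$, and the other terms sum to at most $2^\beta2^{2^{\beta-1}}=O(f_\cD(\beta))$.

For~$\cN$, let $n\geq2$ and $j=\lfloor n/2\rfloor$. For each $j$-element set $S\subseteq I$, concatenation of orders defines a map $Q(S)\times Q(I\setminus S)\to Q(I)$. The image~$c$ of $(c_1,c_2)$ has $A_c=A_{c_1}\cup A_{c_2}$, with $\pre_c(a)=\pre_{c_1}(a)$ for $a\in A_{c_1}$ and $\pre_c(a)=(S\setminus A_{c_1})\cup\pre_{c_2}(a)$ for $a\in A_{c_2}$. So the map preserves order, and preimages of down-sets are down-sets. Every certificate is in the image for some~$S$, so a down-set is determined by its preimages. By~\eqref{eq:grid} and Lemma~\ref{lem:width},
\[
 d(n)=O\Bigl(\binom nj F_jF_{n-j}\,n^{-3/2}\Bigr)=O(f_\cN(n)).
\]
Finally, put $i=\beta-n$ and use $\beta+1\leq(n+1)(i+1)$ to get
\[
 \sum_n\binom\beta n\frac{n!}{(n+1)^{3/2}(\ln2)^n}
 \leq\frac{\beta!}{(\beta+1)^{3/2}(\ln2)^\beta}\sum_{i\geq0}\frac{(i+1)^{3/2}(\ln2)^i}{i!}=O(f_\cN(\beta)).\qedhere
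\]
\end{proof}

\section{Dynamic Programming for \PASP}

Fix an instance $(\Pi,P)$ with $\Pi\in\cC$ and a $(\beta,\delta)$-decomposition of~$G_\Pi$. The atoms of a rule form a clique, so we can assign each rule to one node whose bag contains them. Let $\Pi_t$ be the set of rules assigned to~$t$, and $\Pi_{\leq t}$ the set of rules assigned to the subtree of~$t$. Let $V_t$ be the union of the bags in this subtree, and put $U_t=V_t\setminus X_t$.

\begin{definition}
The \emph{type} $\tau_t(Y)$ of a set $Y\subseteq P\cap U_t$ consists of all $(I,c)\in Q^*(X_t)$ for which there is a model $M\subseteq V_t$ of $\Pi_{\leq t}$ such that $M\cap X_t=I$, $M\cap P\cap U_t=Y$, and $\Pi_{\leq t}[M]\cup R_c$ forces~$M$.
\end{definition}

\begin{example}
Let $\Pi_{\leq t}=\{x\leftarrow\neg x';\ x'\leftarrow\neg x;\ a\leftarrow x;\ a\leftarrow b\}$, $X_t=\{a,b\}$ and $P=\{x\}$. For $I=\{a,b\}$, the type of~$\{x\}$ contains the three certificates of Example~\ref{ex:cert} in which $L_c$ is $\{a\leftarrow\}$, $\{a\leftarrow b\}$ or empty. The type of~$\emptyset$ contains only the last two.
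\end{example}

Let $t$ have children $t_1,\dots,t_\ell$, where $\ell=0$ is allowed, and put $P_t=(P\cap\chi(t))\setminus X_t$. For $Y_0\subseteq P_t$ and sets $\tau_i\subseteq Q^*(X_{t_i})$, let $\step_t(Y_0,\tau_1,\dots,\tau_\ell)$ consist of all $(I,c)\in Q^*(X_t)$ for which there are a model $K\subseteq\chi(t)$ of~$\Pi_t$ and pairs $(K\cap X_{t_i},c_i)\in\tau_i$ such that
\begin{equation}\label{eq:step}
 K\cap X_t=I,\qquad K\cap P_t=Y_0,\qquad
 \Pi_t[K]\cup R_c\cup L_{c_1}\cup\dots\cup L_{c_\ell}\text{ forces }K.
\end{equation}

\begin{lemma}\label{lem:types}
Every type $\tau_t(Y)$ is a down-set of $Q^*(X_t)$, and
\[
 \tau_t(Y)=\step_t\bigl(Y\cap P_t,\ \tau_{t_1}(Y\cap U_{t_1}),\dots,\tau_{t_\ell}(Y\cap U_{t_\ell})\bigr).
\]
\end{lemma}
\begin{proof}
Let $M$ witness $(I,c)\in\tau_t(Y)$, and let $c\succeq d$. By Lemma~\ref{lem:order}, $L_c\cup R_d$ forces~$I$. Apply Lemma~\ref{lem:cut} with $\Delta_1=\Pi_{\leq t}[M]$, $M_1=M$, $\Delta_2=R_d$ and $M_2=I$. It shows that $M$ also witnesses $(I,d)$.

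For the recurrence, note that $V_t$ is the disjoint union of $\chi(t)$ and the sets~$U_{t_i}$. So choosing $M\subseteq V_t$ amounts to choosing $K\subseteq\chi(t)$ and sets $M_i\subseteq V_{t_i}$ with $M_i\cap X_{t_i}=K\cap X_{t_i}$. We have $M\models\Pi_{\leq t}$ exactly if $K\models\Pi_t$ and $M_i\models\Pi_{\leq t_i}$ for all~$i$. In that case, $\Pi_{\leq t}[M]$ is the union of $\Pi_t[K]$ and the theories $\Pi_{\leq t_i}[M_i]$.

For $i=1,\dots,\ell$ in turn, apply Lemma~\ref{lem:cut} to $M_i$ and $K\cup M_{i+1}\cup\dots\cup M_\ell$, which intersect in $K\cap X_{t_i}$. It follows that $\Pi_{\leq t}[M]\cup R_c$ forces~$M$ if and only if there are $c_i\in Q(K\cap X_{t_i})$ such that each $\Pi_{\leq t_i}[M_i]\cup R_{c_i}$ forces~$M_i$ and the last condition of~\eqref{eq:step} holds. For fixed $K$ and $c_1,\dots,c_\ell$, the sets~$M_i$ can be chosen independently of each other. A suitable~$M_i$ exists exactly if $(K\cap X_{t_i},c_i)\in\tau_{t_i}(Y\cap U_{t_i})$.
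\end{proof}

The algorithm stores at each node~$t$ a table~$\pi_t$, in which $\pi_t(\tau)$ is the number of sets $Y\subseteq P\cap U_t$ of type~$\tau$. Only nonzero entries are kept.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Listing 1:} Counting projected answer sets by types.
\begin{enumerate}
\item Visit the nodes in post-order. At node~$t$, start with an empty table~$\pi_t$.
\item For all $Y_0\subseteq P_t$ and all types $\tau_1,\dots,\tau_\ell$ stored at the children of~$t$, add $\prod_i\pi_{t_i}(\tau_i)$ to the entry of~$\pi_t$ for $\step_t(Y_0,\tau_1,\dots,\tau_\ell)$.
\item Output the entry of the nonempty type at the root, or $0$ if there is none.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\Pi$ be a tight, an HCF or an arbitrary program, and let $f$ be $f_\cT$, $f_\cN$ or $f_\cD$, respectively. Then \PASP{} on $(\Pi,P)$ can be solved in time $2^E\cdot\|\Pi\|\cdot\gamma(\|\Pi\|)$, where
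\begin{enumerate}
\item[(i)] $E=O(\min\{f(k+1),kf(k)\})$ if $G_\Pi$ has treewidth at most~$k$, and
\item[(ii)] $E=O(f(k))$ if a branch decomposition of~$G_\Pi$ of width at most~$k$ is given.
\end{enumerate}
\end{theorem}
\begin{proof}
Shift the program if it is tight or HCF. This increases its size by a factor~$O(k)$. The set $P\cap U_t$ is the disjoint union of~$P_t$ and the sets $P\cap U_{t_i}$, so Lemma~\ref{lem:types} shows by induction that Listing~1 computes the tables correctly. At the root, $Q^*(\emptyset)$ has one element, and its theories are empty. By~\eqref{eq:as}, the type of $Y\subseteq P$ is nonempty there exactly if $Y$ is a projected answer set. So the output is correct.

On a $(\beta,\delta)$-decomposition, each table has $2^{O(f(\beta))}$ entries by Lemmas~\ref{lem:down} and~\ref{lem:types}. The same bound holds for $|Q^*(X_t)|$, since distinct elements generate distinct down-sets. A bag has at most $2^{2\beta}$ subsets and supports at most $4^{2\beta}$ distinct rules, and $\beta=O(f(\beta))$. So a node needs $2^{O(\delta f(\beta))}$ evaluations of $\step_t$, and each takes time $2^{O(\delta f(\beta))}$ by exhaustive search. All counts have at most $|P|+1$ bits.

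Now use the three decompositions of Lemma~\ref{lem:dec}. In case~(i), a TD of minimum width is found in time $2^{O(k^3)}\|\Pi\|$~\cite{Bod}, which is within the bound.
\end{proof}

\runin{Lower Bounds.}
By Lemma~\ref{lem:order}, members $c,d$ of an antichain satisfy ``$L_c\cup R_d$ forces~$I$'' exactly if $c=d$. So $k$ atoms can test two indices from a range of size $\Omega(f(k))$ for equality. We use this test to detect that a variable has been chosen with both signs. The main difficulty is to select the two indices without increasing the width.

\begin{theorem}\label{thm:reduction}
There are constants $\alpha>0$ and~$k_0$ such that the following holds for each class~$\cC$. Given $k\geq k_0$ and a CNF formula~$\varphi$ with at most $\alpha f(k)$ variables, one can compute in time $(\|\varphi\|+f(k))^{O(1)}$ an instance $(\Pi,P)$ with $\Pi\in\cC$, together with a TD and a branch decomposition of~$G_\Pi$ of width at most~$k$, such that $\varphi$ is unsatisfiable if and only if there are $2^{|P|}$ projected answer sets.
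\end{theorem}
\begin{proof}
We may assume that $\varphi$ has a clause and no empty clause. For each variable~$v$, replace the literal $\neg v$ by a new variable~$\bar v$ and add the clause $\neg v\vee\neg\bar v$. This preserves satisfiability and doubles the number of variables. Now every clause is purely positive or purely negative, and both kinds occur.

\emph{Labels.} Let $H$ be a set of $k-4$ atoms and $Z=H\cup\{y^1,y^2,y^3,y^4\}$. We assign to the variables~$v$ distinct members $(I_v,c_v)$ of an antichain of $Q^*(Z)$. For $\cN$ and~$\cD$, take $I_v=Z$, and take the $c_v$ from a largest level set of the function~$\psi$ in the proof of Lemma~\ref{lem:width}, or from a middle level of the Boolean lattice. For~$\cT$, use the pairs $(I,c)$ with $I\subseteq H$ and $|A_c|=\lfloor|I|/2\rfloor$. There are $\sum_n\binom{k-4}{n}\binom{n}{\lfloor n/2\rfloor}=\Omega(3^k/\sqrt k)$ of them. In all cases the antichain has size $\Omega(f(k))$, which suffices for small~$\alpha$, and it can be listed in time $f(k)^{O(1)}$.

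The \emph{positive label} of~$v$ is the theory $L_{c_v}$ and the \emph{negative label} is $R_{c_v}$. To both we add the constraints $\leftarrow\neg h$ for $h\in H\cap I_v$ and $\leftarrow h$ for $h\in H\setminus I_v$.

\emph{Arms.} The program has a positive and a negative \emph{arm}, built in the same way from the clauses and labels of that sign. The arms share only the atoms of~$Z$. We describe one arm. List its variable occurrences clause by clause as $v_1,\dots,v_m$, and create a projection atom~$x_i$ for each occurrence. The set~$P$ consists of these atoms of both arms. In each clause, a set $Y\subseteq P$ \emph{picks} the first occurrence~$i$ with $x_i\in Y$, or the last occurrence if there is none. Every choice of one occurrence per clause is picked by some~$Y$. So $\varphi$ is unsatisfiable exactly if every $Y\subseteq P$ picks some variable in both arms.

The arm has \emph{sites} $0,\dots,m+1$, and site~$i$ consists of four atoms $y_i^1,\dots,y_i^4$. The last site is common to both arms: $y_{m+1}^j=y^j$. A site has four permitted \emph{states}, given by the truth values of its atoms:
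\[
 \mathsf{wait}=1011,\qquad\mathsf{scan}=0001,\qquad\mathsf{fire}=0100,\qquad\mathsf{full}=1111.
\]
The state is determined by the first two atoms, and also by the last three. The last atom is false only in state $\mathsf{fire}$. For $1\leq i\leq m$, let $\mathsf{next}_i$ be $\mathsf{fire}$ if $x_i$ is true or occurrence~$i$ ends its clause, and $\mathsf{scan}$ otherwise. The permitted transitions from site $i-1$ to site~$i$ are
\begin{itemize}
\item $\mathsf{fire}\to\mathsf{full}$, $\mathsf{full}\to\mathsf{full}$ and $\mathsf{wait}\to\mathsf{wait}$;
\item $\mathsf{scan}\to\mathsf{next}_i$, if $i\leq m$;
\item $\mathsf{wait}\to\mathsf{next}_i$, if $i\leq m$ and occurrence~$i$ begins its clause.
\end{itemize}
We require that site~$0$ is in state $\mathsf{wait}$ and site $m+1$ is in state $\mathsf{full}$. Then exactly one site of the arm fires, and the full sites are those after it. The sites that can fire are exactly the picked occurrences.

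\emph{Rules.} We write ``$r$ \textbf{if} $\theta$'' for a rule~$r$ guarded by a condition~$\theta$ on a constant number of atoms. This means that $\neg e$ is added to the body of~$r$, for a fresh \emph{guard atom}~$e$. For each assignment to the atoms of~$\theta$ that falsifies~$\theta$, there is a rule with head~$e$ whose body lists the literals of that assignment. The arm has the following rules.
\begin{enumerate}
\item[(R1)] Constraints that forbid all other states and transitions, and that fix the states of sites $0$ and $m+1$. A transition into site~$i$ is tested on $y_{i-1}^2,y_{i-1}^3,y_{i-1}^4,y_i^1,y_i^2$ and, if $i\leq m$, on~$x_i$.
\item[(R2)] $x_i\leftarrow$ \textbf{if} $x_i$ is true, for all~$i$.
\item[(R3)] $y_i^j\leftarrow$ \textbf{if} $y_i^j$ is true and site~$i$ is not full, for all $i,j$. For class~$\cT$, the condition is only that $y_i^j$ is true.
\item[(R4)] For $\cN$ and~$\cD$ only: the rules $y_i^j\leftarrow y_{i-1}^j$ and $y_{i-1}^j\leftarrow y_i^j$, each \textbf{if} site $i-1$ is full, for all $i\geq1$ and all~$j$. The condition is expressed as $y_{i-1}^2\wedge y_{i-1}^3\wedge y_{i-1}^4$ for $j\leq2$, and as $y_i^1\wedge y_i^2\wedge y_{i-1}^4$ for $j\geq3$. Under~(R1), both say that site $i-1$ is full.
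\item[(R5)] For $1\leq i\leq m$, the rules of the label of~$v_i$, with each $y^j$ renamed to $y_{i+1}^j$ and with $\neg y_i^4$ added to the body.
\end{enumerate}
For $\cT$ and~$\cN$ the program is normal. For~$\cT$, all positive dependency arcs end in guard atoms, which have no outgoing arcs. Hence $\Pi\in\cC$. The construction takes the stated time.

\emph{Correctness.} Call a set~$M$ of atoms \emph{legal} if it satisfies~(R1) and contains exactly those guard atoms whose conditions fail. Every answer set is legal, since it is a model and contains a guard atom only if the body of one of its rules holds.

Let $M$ be legal. Suppose that the positive arm fires at an occurrence of~$v$ and the negative arm at an occurrence of~$v'$. Then $M$ satisfies (R1)--(R4) and the rules for guard atoms. In~(R5), the added literal blocks everything except the positive label of~$v$ and the negative label of~$v'$, and these are placed on full sites. So $M\models\Pi$ if and only if $M\cap H=I_v\cap H=I_{v'}\cap H$. Assume this. By the choice of the antichain, it implies $I_v=I_{v'}$.

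In $\Pi[M]$, the true projection atoms and the true atoms of sites that are not full are facts. For~$\cT$, so are the atoms of full sites. A true guard atom is the head of one rule, whose body has no guard atom, and it occurs nowhere else. So all these atoms and their rules can be discarded when we ask whether $\Pi[M]$ forces~$M$. For~$\cT$, what remains is the theory $L_{c_v}\cup R_{c_{v'}}$ over~$I_v$.

For $\cN$ and~$\cD$, the atoms of~$H$ and of the full sites remain. The full sites form a path through the common site. The rules from~(R4) say precisely that a subset of~$M$ contains either all or none of the copies of~$y^j$ on this path, for each~$j$. After identifying these copies, we are again left with $L_{c_v}\cup R_{c_{v'}}$ over~$I_v$.

By~\eqref{eq:as} and Lemma~\ref{lem:order}, $M$ is an answer set exactly if $c_v\succeq c_{v'}$, that is, if $v=v'$. Conversely, if $Y$ picks~$v$ in both arms, there is a legal~$M$ with $M\cap P=Y$ and $M\cap H=I_v\cap H$ that fires at these two occurrences. Hence $Y$ is a projected answer set if and only if it picks some variable in both arms. This proves the claimed equivalence.

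\emph{Width.} For $1\leq i\leq m+1$ and $1\leq j\leq4$, define the \emph{window}
\[
 W_{i,j}=\{y_i^1,\dots,y_i^j,\ y_{i-1}^j,\dots,y_{i-1}^4\}.
\]
Start with the set consisting of~$H$ and site~$0$ of the positive arm. Exchange $y_{i-1}^j$ for $y_i^j$, in lexicographic order of $(i,j)$, until the set is~$Z$. Then perform the exchanges of the negative arm backwards. This gives sets $S_0,\dots,S_N$ of size~$k$, and each of their atoms occurs in consecutive sets. Each union $S_{q-1}\cup S_q$ consists of~$H$ and one window, and this window contains the two exchanged atoms.

Assign each rule of (R1)--(R4), together with the rules for its guard atom, to a window that contains all site atoms involved. Use $W_{i,2}$ for transitions into site~$i$ and for~(R2), $W_{i,j}$ for~(R4), and $W_{i,4}$ for rules that concern only site~$i$, or $W_{1,1}$ if $i=0$. Let $G_q$ consist of the $q$-th window and the guard and projection atoms of its rules. These additional atoms occur nowhere else. The size of~$G_q$ is bounded by an absolute constant, and we choose~$k_0$ at least as large. The rules~(R5) for occurrence~$i$ lie within $H\cup W_{i+1,4}$. So the path with bags $S_{q-1}\cup S_q$, with a leaf~$G_q$ attached to each bag, is a TD of width~$k$.

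Every edge of~$G_\Pi$ lies within some $S_q$ or some~$G_q$. Indeed, the only pair in $S_{q-1}\cup S_q$ that lies in neither of the two sets is the exchanged pair, and it lies in~$G_q$. Assign each edge to one set that contains it. Form an arbitrary binary tree on the edges of each set, and attach these trees to a path in the order $S_0,G_1,S_1,\dots,G_N,S_N$. The middle set of an edge inside or directly above one of these trees lies in the corresponding set. Each edge of the path is next to some~$S_q$, and its middle set lies in~$S_q$. Removing empty trees and suppressing nodes of degree two gives a branch decomposition of width at most~$k$.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Consider \PASP{} for programs of class~$\cC$, given with a TD and a branch decomposition of width at most~$k$. The following holds even for deciding whether the count is~$2^{|P|}$.
\begin{enumerate}
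\item[(i)] Unless $\FPT=\Wone$, no algorithm runs in time $2^{o(f(k-1))}\|\Pi\|^{O(1)}$.
\item[(ii)] If \textsc{Clique} is hard almost everywhere, no algorithm runs in time $2^{o(f(k))}\|\Pi\|^{O(1)}$.
\item[(iii)] Under SH, no algorithm runs in time $2^{f(k-1)^{1-\varepsilon}}\|\Pi\|^{O(k)}$, for any $0<\varepsilon<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Enlarge~$k_0$ so that $f(k-1)\leq f(k)\leq f(k-1)^3$ for $k\geq k_0$. Given a formula with $w$ variables, apply Theorem~\ref{thm:reduction} with the least $k\geq k_0$ such that $w\leq\alpha f(k)$. For large~$w$ we have $f(k-1)<w/\alpha$, so the reduction takes polynomial time.

An instance of \textsc{Clique} with $2\leq s\leq n$ has a standard CNF encoding with $w=s\lceil\log_2n\rceil$ variables. It uses one bit string for each of the $s$ clique positions. For every two positions and every two strings that do not name adjacent vertices, one clause forbids this combination. The resulting program has size $n^{O(1)}$, with an exponent independent of~$s$.

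(i) Suppose that the runtime is $2^{\epsilon(k)f(k-1)}\|\Pi\|^{O(1)}$ with $\epsilon(k)\to0$. Since $k\to\infty$ as $n\to\infty$, we have $\epsilon(k)\leq\alpha/s$ once $n$ exceeds a computable function of~$s$. Then $\epsilon(k)f(k-1)\leq\lceil\log_2n\rceil$, and \textsc{Clique} is solved in time~$n^d$ with $d$ independent of~$s$. Smaller instances are solved by exhaustive search. So $\FPT=\Wone$.

(ii) Suppose that the runtime is $2^{\epsilon(k)f(k)}\|\Pi\|^{O(1)}$ with $\epsilon(k)\to0$. Fix~$s$, and consider the sizes $n=2^{\lfloor\alpha f(j)/s\rfloor}$ for large~$j$. Here $w\leq\alpha f(j)$, so $k\leq j$ and $f(k)\leq f(j)\leq(2s/\alpha)\log_2n$. Thus $\epsilon(k)f(k)\leq\log_2n$ for large~$j$. Hence there are one algorithm and one constant~$d$ such that, for every~$s$, the worst-case runtime is at most~$n^d$ for infinitely many~$n$. This contradicts the assumption.

(iii) For a 3-CNF formula with $w$ variables we have $k=O(\log w)$, $f(k-1)=O(w)$ and $\|\Pi\|=w^{O(1)}$. The formula would be decided in time $2^{O(w^{1-\varepsilon}+\log^2w)}$, contradicting SH.
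\end{proof}

Part~(iii) recovers the ETH lower bounds for \PASP{} of~\cite{FH,H23} from a weaker hypothesis. For tight programs, $f_\cT(k+1)=\Theta(f_\cT(k-1))$, so part~(i) already matches Theorem~\ref{thm:upper}. Table~\ref{tbl} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\small
\begin{tabular}{l|c|c|c}
 & tight & normal, HCF & disjunctive\\\hline
Earlier upper bound, treewidth~\cite{FH} & $O(3^k)$ & $O(3^kk!)$ & $2^{2^{k+3}}$\\
Earlier excluded, treewidth (ETH) & $2^{o(k)}$~\cite{FH} & $2^{o(k\log k)}$~\cite{H23} & $2^{2^{o(k)}}$~\cite{FH}\\\hline
\textbf{Upper bound, treewidth} & $O(3^k/\sqrt k)$ & $O(k^{-1/2}F_k)$ & $O(k\,2^{2^k-k/2})$\\
\textbf{Upper bound, branch decomposition given} & $O(3^k/\sqrt k)$ & $O(k^{-3/2}F_k)$ & $O(2^{2^k-k/2})$\\
\textbf{Excluded} ($\FPT\neq\Wone$) & $o(3^k/\sqrt k)$ & $o(k^{-5/2}F_k)$ & $o(2^{2^{k-1}-k/2})$\\
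\textbf{Excluded} (\textsc{Clique} hard almost everywhere) & $o(3^k/\sqrt k)$ & $o(k^{-3/2}F_k)$ & $o(2^{2^k-k/2})$
\end{tabular}
\caption{Exponents $E(k)$ of runtimes $2^{E(k)}\|\Pi\|^{O(1)}$ for \PASP{} at width~$k$, where $F_k=\Theta(k!/(\ln2)^k)$. Rows in bold are new. The last two rows hold for both treewidth and branchwidth.}
\label{tbl}
\end{table}

\section{Conclusions}

The cost of counting projected answer sets is governed by the largest antichain of certificates at a separator. This gives faster algorithms for tight, normal, HCF and disjunctive programs, together with lower bounds that do not use ETH. For tight programs, the exponent is optimal up to a constant factor unless $\FPT=\Wone$. On branch decompositions, the same holds for all classes if \textsc{Clique} is hard almost everywhere.

Two gaps remain for programs that are not tight. First, $\FPT\neq\Wone$ alone loses one unit of width, because the ratio $f(k)/f(k-1)$ is unbounded. Second, for treewidth, the upper bound exceeds even the stronger lower bound by a factor~$k$ in the exponent. This factor arises at bags that have $k+1$ different separators of size~$k$, and we do not know whether it is necessary.

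\end{document}
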